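\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts}
\usepackage[a4paper,margin=1.2in]{geometry}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\polylog}{\mathop{\textup{polylog}}}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}
\spnewtheorem{open}{Open problem}{\bfseries}{\itshape}
\spnewtheorem{problem2}{Problem}{\bfseries}{}

\title{Faster Deterministic Sorting in the PCRAM Model of FPGA-based Accelerators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The PCRAM is a word-RAM with $w$-bit words attached to a module with $G$ gates and $I\le G$ pins. Hora, Kon\v{c}ick\'y and T\v{e}tek sort $n$ words on it in expected time $\Oh(\frac nk\log n+\polylog(n,k,w))$, where $k\le I/w$ is the number of words that their circuits handle at once. For every fixed $\varepsilon<1/2$, we divide the leading term by $\log^\varepsilon k$ with a deterministic algorithm. If $w$ is a power of two and $I\ge w^{1+\delta}$ for a fixed $\delta>0$, we also sort deterministically in time $\Oh(\frac{nw\log n}{I\Gamma}+I^{\Oh(1)})$, where $\Gamma=\min(G/I,\log^\varepsilon I)+(\log\log\log w)^\varepsilon$. The saving $\log^\varepsilon I$, known in external memory where computation is free, thus needs only $I\log^\varepsilon I$ gates, and an unbounded saving remains when $G=I$. For $n\ge I$, algorithms that move words as indivisible objects need time $\Omega(\min(n,\frac{nw}I\log\frac{nw}I))$, whatever $G$ is. Our upper bounds use the Walsh--Hadamard circuits of a recent preprint as a black box.
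\end{abstract}

\section{Introduction}
An FPGA can feed a new input to a large circuit in every clock cycle, but both its logic and its connection to memory are limited. Hora, Kon\v{c}ick\'y and T\v{e}tek \cite{HKT} captured the two limits in the Pipelining Circuit RAM (PCRAM), in which a word-RAM with $w$-bit words controls a module with $G$ gates and $I$ pins. Their sorting algorithm makes about $\log n$ passes over the data, and it needs polylogarithmically many gates per pin to keep the pins busy. In this paper, we reduce both the number of passes and the number of gates, and we remove the randomness.

\subsection{Previous work}
The algorithm of \cite{HKT} is a randomized Quicksort. It runs in expected time $\Oh(\frac nk\log n+\polylog(n,k,w))$, where
\begin{equation}\label{eq:k}
k=\min\Big(\frac Iw,\ \frac{G}{w\log w}\Big/\log^2\frac{G}{w\log w}\Big).
\end{equation}
We know of no later bound for this model.

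The closest results concern external memory. Aggarwal and Vitter \cite{AV} determined the cost of sorting indivisible records. Farhadi et al.\ \cite{FHLS} extended the lower bound to integers under a network coding conjecture, which was refuted in 2026 (see \cite{ZLL} and the account in \cite{LLL}). Li, Li and Liu \cite{LLL} then combined Columnsort with coded transpositions due to OpenAI. With blocks of $b$ keys and a memory of two blocks, they sort $n$ keys of $\Theta(\log n)$ bits in $\Oh(\frac nb(1+\log n/\log^\varepsilon b))$ transfers, for every fixed $\varepsilon<1/2$. Domingues \cite{Dom} used small Walsh--Hadamard circuits to transpose data across words when sorting on the word-RAM.

The bound of \cite{LLL} does not charge for sorting inside the memory. On the PCRAM this step is expensive. A synchronous circuit that can permute $I/w$ words arbitrarily has depth at least $\log(I/w)$ and at least $I$ gates in each layer, so it needs $\Omega(I\log(I/w))$ gates.

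\subsection{Our contributions}
Fix $0<\varepsilon<1/2$. Both of our algorithms are deterministic and rely on Fact~\ref{f:wht} below.

The first one sorts in time $\Oh\big(\frac{n\log n}{k\log^\varepsilon k}+\polylog(n,k,w)\big)$, for all values of the parameters (Section~\ref{s:sort}). It carries the method of \cite{LLL} over to the PCRAM and to arbitrary word sizes.

Our main result (Section~\ref{s:main}) concerns the gates. If $w$ is a power of two and $I\ge w^{1+\delta}$ for a fixed $\delta>0$, we sort in time
\[
\Oh\Big(\frac{nw\log n}{I\,\Gamma}+I^{\Oh(1)}\Big),\qquad
\Gamma=\min\Big(\frac GI,\log^\varepsilon I\Big)+(\log\log\log w)^\varepsilon .
\]
Compared with \cite{HKT}, the leading term is smaller by the following factors.
\begin{center}
\begin{tabular}{l@{\qquad}l}
\hline
Gates & Factor\\
\hline
$G=I$ & $\log w\cdot\log^2I\cdot(\log\log\log w)^\varepsilon$\\
$G=I\log^\varepsilon I$ & $\log w\cdot\log^2 I$\\
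$G=I^2$ & $\log^\varepsilon I$\\
\hline
\end{tabular}
\end{center}
We do not improve the exponent $1/2$ of \cite{LLL}. We reach their saving with all computation paid for, on a module too small to permute the words on its own pins. For the case $G=I$, we show that two layers of rotations can imitate any permutation of long items, provided that they may scramble the inside of each item (Section~\ref{s:circuits}).

In Section~\ref{s:lower}, we show that for $n\ge I^2$ and $I\ge w\log n$, no number of gates gives a leading term $o(\frac{nw}I\log n)$ if words are only moved whole. All our results are asymptotic, and the constants are far from practical.

\section{Preliminaries}
We write $[m]=\{0,\dots,m-1\}$ and $\log x=\max(1,\log_2x)$, and we put $\alpha=1-\varepsilon$. Constants may depend on $\varepsilon$ and $\delta$.

\subsection{Boolean circuits}
Boolean circuits consist of gates $\vee,\wedge,\neg,\mathrm{id}$ of fan-in at most two. A circuit is \emph{synchronous} if its gates form layers, each reading only the previous one, with all outputs in the last layer. We call the circuits placed on the module \emph{hardware circuits}. Only these have to be synchronous.

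\subsection{Known results}
\begin{fact}[{\cite[Theorem 5.1]{OAI}}]\label{f:wht}
For every fixed $\alpha>1/2$, the matrix $H=((-1)^{\langle x,p\rangle})_{x,p\in\{0,1\}^m}$ has a linear circuit over $\mathbb F_3$ with $\Oh(2^mm^\alpha)$ gates, which can be constructed in time $2^{\Oh(m)}$.
\end{fact}
This result comes from a recent preprint. We take it from the account in \cite[Section 1.1]{Dom} and do not reprove it. The value $1/2$ enters only here: such circuits with any exponent $0<\alpha<1$ give our theorems with $\varepsilon=1-\alpha$.

\begin{fact}[Columnsort \cite{Leighton}]\label{f:col}
Let $r,s$ be powers of two with $2s^2\le r$. The following steps sort an array made of $s$ consecutive columns of length $r$. Sort the columns. Send entry $j$ of every column to column $j\bmod s$, and sort the columns. Send entry $j$ of every column to column $\lfloor js/r\rfloor$, and sort the columns. Finally, sort the $s-1$ windows of length $r$ centered at the boundaries between columns.
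\end{fact}

\begin{fact}[\cite{AKS,Benes}]\label{f:net}
There are sorting networks on $r$ wires of depth $\Oh(\log r)$. Every permutation of $\{0,1\}^m$ is a product of $2m-1$ layers of exchanges, along the coordinates $1,\dots,m,\dots,1$ in this order (the Bene\v{s} network). The networks and the exchanges can be computed in time polynomial in $r$ and $2^m$, respectively.
\end{fact}

\begin{fact}[{\cite[Corollary 1.3]{ALS}}]\label{f:sel}
For $w\ge\log N$ and any $m\le N$, there is an explicit boolean circuit of size $\Oh(Nw)$ that outputs the $m$ smallest of $N$ words.
\end{fact}
Running such a circuit on complemented words gives the remaining $N-m$ words.

\begin{fact}[{\cite{GG}, \cite[Theorem 8.2]{HLW}}]\label{f:exp}
For every square $v$, there is an explicit $8$-regular multigraph on $v$ vertices whose normalized adjacency matrix has norm at most $5\sqrt2/8<1$ on vectors of mean zero.
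\end{fact}

\section{Model of Computation}
We use the model of \cite{HKT}, with $G\ge I$ and $w\ge\log n$. Before the input is known, a program running in time polynomial in $G$ and $I$ chooses hardware circuits with at most $G$ gates and $I$ input and output nodes in total. In one step, the processor can start one of them on a contiguous, word-aligned piece of memory. The result is written to another such piece after a delay equal to the depth, and calls may be pipelined. The instruction \textsc{Copy} moves $\Oh(I)$ contiguous bits in constant time. We always use a constant number of hardware circuits and give each a constant fraction of the module.

A \emph{vector} is a sequence of $\kappa$ consecutive words, where $\kappa$ is a power of two and $B=\kappa w$ is at most a small constant times $I$. We install hardware circuits of depth one for the bitwise operations on vectors. A boolean circuit of size $S$, whose description is in memory, can then be evaluated on $B$ inputs at once in time $\Oh(S)$, with one vector for each wire. Two \textsc{Copy} instructions rotate a vector by any number of words.

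\section{Algorithmic Results}
We first show how to transpose quickly, and reduce sorting to sorting many short arrays. We then sort the short arrays in three ways, with fewer and fewer gates.

\subsection{Rotation}
\begin{problem2}[Rotation]\strut\\
\emph{Input:} an array of $2^m$ bits and a number $a\in[2^m]$\\
\emph{Output:} the array in which entry $x$ has moved to position $(x+a)\bmod 2^m$
\end{problem2}

\begin{lemma}\label{l:rot}
Rotation has a boolean circuit of size $\Oh(2^mm^\alpha)$, which can be constructed in time $\Oh(2^mm^\alpha)$.
\end{lemma}
\begin{proof}
Over $\mathbb F_3$, the matrix $2^{-m}H\operatorname{diag}\big((-1)^{\langle a,p\rangle}\big)_pH$ moves entry $x$ to position $x\oplus a$. We call this an \emph{XOR-shift} of a cube of dimension $m$. All the signs can be computed with $\Oh(2^m)$ gates by doubling. By Fact~\ref{f:wht}, an XOR-shift therefore has size $\Oh(2^mm^\alpha)$.

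Cut binary representations into blocks of $2^\ell$ bits, the most significant block being possibly shorter. Let $\rho_\ell$ add $a$ to $x$ block by block, dropping the carries between blocks. Then $\rho_0$ is an XOR-shift, and $\rho_\ell$ is the rotation once $2^\ell\ge m$.

Pair consecutive blocks into a low and a high one. We obtain $\rho_{\ell+1}$ from $\rho_\ell$ by incrementing every high block whose low block, after $\rho_\ell$, is smaller than the corresponding block of $a$. Tabulate these comparisons for all values of each low block. This takes $\Oh(2^m)$ gates, since the table for $j$ bits follows from the table for $j-1$ bits with $\Oh(2^j)$ gates.

Now fix all blocks except the high ones. This determines the set $J$ of blocks to be incremented. An increment is the involution $y\mapsto-y$ followed by the involution $y\mapsto1-y$. Consider either of them. Its copies on different high blocks commute. Every orbit of the group they generate is a cube of dimension at most $m/2^\ell$, with a coordinate for each block that is not at a fixed point. On this cube, applying the copies in $J$ is an XOR-shift whose amount is read from the tables. The step thus takes $\Oh(2^m(m/2^\ell)^\alpha)$ gates, and these bounds sum to $\Oh(2^mm^\alpha)$.

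This construction takes time $2^{Cm}$ for a constant $C$. To speed it up, cut the $m$ bits into $\Oh(1)$ blocks of at most $m/C$ bits, and rotate along each block with copies of the circuit above. Then add the carries, from the lowest block to the highest. The carry into a block is $1$ exactly if the final value of all lower bits is smaller than the corresponding part of $a$. Each carry costs $\Oh(2^m)$ gates. \qed
\end{proof}

\subsection{Transposition}
We use the usual decomposition of a transposition into shears. Computing a shear by Walsh--Hadamard transforms is an idea of \cite{Dom}.

\begin{lemma}\label{l:deal}
Let $s\le\kappa$ be a power of two and let $u\in\{1,\kappa/s\}$. After $\Oh(\log^2\kappa)$ steps of preparation, any $s$ vectors can be rearranged in time $\Oh(s\log^\alpha s)$ so that word $j$ of each vector goes to vector $\lfloor j/u\rfloor\bmod s$. A $\kappa\times\kappa$ matrix of words can be transposed in time $\Oh(\kappa\log^\alpha\kappa)$.
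\end{lemma}
\begin{proof}
Rotate vector $i$ by $iu$ words and rename it $-i\bmod s$. Its word $j$ is now at position $l=(j+iu)\bmod\kappa$, and $\lfloor l/u\rfloor\equiv\lfloor j/u\rfloor+i\pmod s$. It remains to rotate the $s$ words at position $l$ across the vectors by $\lfloor l/u\rfloor$, for every $l$. This is one evaluation of the circuit of Lemma~\ref{l:rot} on vectors. Its control inputs are vectors whose word $l$ repeats one bit of $l$. They are periodic, so each is prepared by $\Oh(\log\kappa)$ doubling copies.

For $s=\kappa$ and $u=1$, word $j$ of vector $i$ ends in vector $j$ at position $(i+j)\bmod\kappa$. Rotating vector $j$ back by $j$ completes the transposition. \qed
\end{proof}

\subsection{Merging}
\begin{problem2}[Batch sorting]\strut\\
\emph{Input:} $t$ arrays of $N$ words each\\
\emph{Output:} the same arrays, each of them sorted
\end{problem2}
The next reduction is a multiway Mergesort with regular sampling, cf.\ \cite{AV,SS}.

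\begin{lemma}\label{l:merge}
Let $N=2DL$, where $D\ge2$, $L\ge\kappa\log\kappa$ and $D,L\le\kappa^{\Oh(1)}$. Suppose that batch sorting takes time $\Oh(tN\Lambda/\kappa+\Delta)$ for every $t$, where $\Lambda\ge1$. Then $n\ge N$ words can be sorted in time $\Oh\big((n\Lambda/\kappa+\Delta)\log n/\log D\big)$.
\end{lemma}
\begin{proof}
Pad the input to a multiple of $N$ with the largest word, and sort it into runs of length $N$. Each of the following $\Oh(\log n/\log D)$ passes merges groups of at most $D$ runs. Ties are broken by address.

In the \emph{first phase} of a pass, cut the runs into blocks of $L$ words and call the last word of each block a sample. The processor merges the samples of each group with a heap. It declares every $D$-th sample and the last sample to be splitters. A \emph{piece} consists of the words of the group that are above the previous splitter and not above the current one. It contains at most $D$ samples, and in each run it meets at most one block without containing its sample. Hence it has at most $2DL=N$ words. It consists of one segment of each run. The end of this segment is found by binary search in the block after the last sample taken from that run.

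In the \emph{second phase}, copy each piece into an array of $N$ words, padded with the largest word. Sort all these arrays in one batch, drop the padding and concatenate.

There are $\Oh(n/N)$ pieces. The heaps and searches take time $\Oh(\frac nL(\log D+\log L))=\Oh(n/\kappa)$, and copying takes time $\Oh(D+N/\kappa)$ per piece. A pass therefore takes time $\Oh(n\Lambda/\kappa+\Delta)$. \qed
\end{proof}

\subsection{Sorting}\label{s:sort}
In this section, we use $\kappa\in\Theta(k)$, with $k$ as in \eqref{eq:k}.

\begin{theorem}\label{t:all}
For every fixed $0<\varepsilon<1/2$, a deterministic PCRAM algorithm sorts $n$ words in time $\Oh\big(\frac{n\log n}{k\log^\varepsilon k}+\polylog(n,k,w)\big)$.
\end{theorem}
\begin{proof}
If $k$ is below a suitable constant, run Mergesort on the processor. Otherwise install a synchronous bitonic sorter \cite{Batcher} for one vector, as in \cite{HKT}. It has $\Oh(\kappa w\log w\log^2\kappa)$ gates, which fits by \eqref{eq:k}, and depth $\Delta=\Oh(\log w\log^2\kappa)$.

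Apply Fact~\ref{f:col} with vectors as columns. The sorting steps are pipelined calls of the sorter, and the two rearrangements are the two cases of Lemma~\ref{l:deal}. So for any power of two $s$ with $2s^2\le\kappa$, we can sort $t$ arrays of $s\kappa$ words in time $\Oh(ts\log^\alpha\kappa+\Delta)$.

Let $D=2^{\lfloor(\log\kappa)/5\rfloor}$, $L=\kappa D$ and $N=2DL$. Then $s=N/\kappa=2D^2$ is admissible. For $n\ge N$, Lemma~\ref{l:merge} with $\Lambda=\log^\alpha\kappa$ gives the bound. For $n<N$, we pad the input and run Columnsort once, with the least sufficient $s$. This takes time $\Oh((n/\kappa+1)\log^\alpha\kappa+\Delta)$, which is also within the bound. \qed
\end{proof}

\subsection{Batches of records}\label{s:batch}
In the rest of Section~4, $w$ is a power of two, $I\ge w^{1+\delta}$ and $\kappa\in\Theta(I/w)$. Hence $B\in\Theta(I)$ and $\log\kappa\in\Theta(\log I)$. We assume that $w$ exceeds a large constant and that $n\ge I^C$ for a large constant $C$, since otherwise Mergesort takes time $I^{\Oh(1)}$. In particular, $w\ge\log I$. We set
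\begin{equation}\label{eq:par}
D=2^{\lfloor(\log I)/8\rfloor},\qquad L=B,\qquad N=2DL\in\Theta(I^{9/8}).
\end{equation}
These values satisfy the conditions of Lemma~\ref{l:merge}.

\begin{lemma}\label{l:batch}
Let $\nu$ be a multiple of $B$. A given boolean circuit with $\nu$ inputs, $\nu$ outputs and $S\le I^{\Oh(1)}$ gates can be applied to each of $t$ records of $\nu$ bits in total time $\Oh\big(t(S+\nu\log^\alpha\kappa)/B+I^{\Oh(1)}\big)$. In particular, a fixed permutation of the bits of each record costs $\Oh(\log^\alpha\kappa)$ steps per vector, plus $I^{\Oh(1)}$.
\end{lemma}
\begin{proof}
Pad $t$ to a multiple of $B=\kappa w$ and process $B$ records at a time. Divide them into $\kappa$ \emph{bundles} of $w$ records. Transposing $\kappa\times\kappa$ tiles by Lemma~\ref{l:deal} produces vectors that hold the same word of all bundles. By renaming these vectors and transposing back, we can apply any fixed permutation of words to every bundle in $\Oh(\log^\alpha\kappa)$ steps per vector.

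For each $p$, the $p$-th words of the records of a bundle form a $w\times w$ bit matrix. We transpose all these matrices. Write $w=w_1\cdots w_e$ with powers of two $w_i\le\kappa$ and $e=\Oh(1/\delta)$, and write row and column indices in this mixed radix. For $i=1,\dots,e$, exchange the $i$-th digits of the two indices as follows. Permute the words so that rows differing only in digit $i$ are adjacent. The exchange is now a fixed permutation of the bits of each vector, performed by a hardware circuit of $B$ identity gates. Then permute the words back.

Now each word holds the same bit of $w$ records. After one more transposition of tiles, each vector holds the same bit of $B$ records. Evaluate the circuit in time $\Oh(S)$ and undo the conversion. \qed
\end{proof}

\subsection{A bit-serial sorter}
We use the classical comparator that reads its keys from the most significant bit. We keep its state in memory between calls, so that the depth of the hardware circuit does not depend on $w$.

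\begin{lemma}\label{l:serial}
Let $G'=\min(G,I\log^\varepsilon I)$. With $N$ as in \eqref{eq:par}, batch sorting takes time $\Oh(tNw\log I/G'+I^{\Oh(1)})$.
\end{lemma}
\begin{proof}
Choose powers of two $r\in\Theta(G'/\log^2I)$ and $c\in\Theta(\log I)$ with $c\le w\le r$. Take a sorting network on $r$ wires of depth $\Oh(\log I)$. Give each comparator one of the states \emph{undecided}, \emph{keep} and \emph{swap}. A \emph{cell} of constant size maps the state and the next bit of both keys to the new state and the next bit of the minimum and of the maximum.

Our hardware circuit receives the states of all comparators and a \emph{slice}, which consists of $c$ consecutive bits of each of the $r$ keys. It returns the new states and the corresponding slice of the sorted keys. The cell for bit $j$ of a comparator in layer $i$ is placed at stage $i+j$, after the cells on which it depends. There are $\Oh(\log I)$ stages, and $\Oh(r\log I)$ data and state bits pass through each of them. Padding with identity gates gives a synchronous circuit with $\Oh(r\log^2I)$ gates and $\Oh(r\log I)$ pins. It fits on the module if the constant in $r$ is small.

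Sort each array by Fact~\ref{f:col} with columns of length $r$. This is allowed because $s=N/r\in\Oh(I^{1/8}\log^2I)$. Before each sorting step, use Lemma~\ref{l:batch} to store each column or window as $w/c$ contiguous slices, and afterwards restore the layout. Slices are word-aligned because $w$ divides $r$. The same lemma performs the rearrangements of Columnsort. All these permutations take time $\Oh(tNw\log^\alpha\kappa/B+I^{\Oh(1)})$, which is within the bound because $G'\le I\log^\varepsilon I$.

A sorting step starts with all states undecided. It processes the most significant slice of every column, waits for the results, processes the next slice of every column, and so on. It makes $\Oh(\frac{tN}r\cdot\frac wc)=\Oh(tNw\log I/G')$ calls and waits for $\Oh(w)$ steps in total. \qed
\end{proof}

\subsection{Small boolean circuits for sorting}\label{s:circuits}
When $G=I$, Lemma~\ref{l:serial} gives no saving over $\frac{nw}I\log n$. For this case, we build a boolean sorting circuit of size $o(Nw\log N)$, to be evaluated by Lemma~\ref{l:batch}. Put $\gamma(x)=(\log\log\log x)^\varepsilon$. All circuits in this section can be constructed in time polynomial in their size.

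Rotations are cheap, and fixed permutations are free because they are only wiring. We combine the two into an arbitrary permutation of $K$ items. Each item is cut into pieces indexed by the set $R=\mathbb Z_K^{S_K}$. An index $y\in R$ thus has a coordinate $y_\sigma\in\mathbb Z_K$ for every permutation $\sigma$ of $\mathbb Z_K$. These coordinates act like the masks of a one-time truth table \cite{IKMOP}.

\begin{lemma}\label{l:switch}
For $\pi\in S_K$, let $T_\pi(x,y)=(x+y_\pi,y)$. There is a permutation $\Phi$ of $\mathbb Z_K\times R$, independent of $\pi$, such that $T_\pi\Phi T_\pi$ maps $\{x\}\times R$ onto $\{\pi(x)\}\times R$ for all $\pi$ and $x$.
\end{lemma}
\begin{proof}
Let $\Phi(u,y)=(u,y')$, where
\[
y'_\sigma=\sigma(u-y_\sigma)-u\qquad\text{for all }\sigma\in S_K.
\]
For fixed $u$, each coordinate is transformed by a permutation of $\mathbb Z_K$, so $\Phi$ is a permutation. Starting from $(x,y)$, the map $T_\pi$ gives $u=x+y_\pi$. After $\Phi$ and the second $T_\pi$, the first coordinate is $u+y'_\pi=\pi(u-y_\pi)=\pi(x)$. \qed
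\end{proof}
The map $T_\pi$ consists of rotations of length $K$, one for each $y$. The pieces of an item reach the right place, but in a scrambled order. We let the scrambling accumulate and repair it only once.

\begin{lemma}\label{l:perm}
Let $M$ be a power of two and let $\ell\ge M$. There is a boolean circuit of size $\Oh(M\ell\log M/\gamma(M))+M^{\Oh(1)}$ that receives a permutation and $M$ items of $\ell$ bits, and applies the permutation to the items.
\end{lemma}
\begin{proof}
We may assume that $M$ is large. Let $K$ be the largest power of two with $K!\log^2K\le\log M$. Then $\log K\in\Theta(\log\log\log M)$ and $\log|R|=K!\log K\le\log M/\log K$. In particular $|R|\le\ell$, so we can cut each item into $|R|$ equal pieces after at most doubling $\ell$.

In the \emph{first phase}, group the layers of the Bene\v{s} network into $\Oh(\log M/\log K)$ stages, each of which permutes items within disjoint subcubes of size $K$. Perform each of these small permutations by Lemma~\ref{l:switch}. By Lemma~\ref{l:rot}, a stage takes $\Oh(M\ell\log^\alpha K)$ gates. The phase therefore takes $\Oh(M\ell\log M/\log^\varepsilon K)$ gates.

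In the \emph{second phase}, restore the order of the pieces inside each item with a Bene\v{s} network on $|R|$ pieces. This takes $\Oh(M\ell\log|R|)=\Oh(M\ell\log M/\log K)$ gates.

The rotation amounts, the resulting orders of the pieces and the exchanges of the second phase depend only on the given permutation. Since $|R|\le M$, they can be computed in time $M^{\Oh(1)}$, and hence by a circuit of size $M^{\Oh(1)}$. \qed
\end{proof}

To sort, we also have to find the permutation, and we cannot afford $M\log M$ comparisons of whole words.

\begin{lemma}\label{l:small}
There is a constant $c_0>0$ such that, for every power of two $M\le w^{c_0}$, there is a boolean circuit of size $\Oh(Mw\log M/\gamma(M))$ that sorts $M$ words.
\end{lemma}
\begin{proof}
View the words as the rows of a bit matrix, and cut its columns into $M^2$ \emph{chunks} of width $\ell=w/M^2$. For small $c_0$, we have $\ell\ge M$, and all terms $M^{\Oh(1)}$ below add up to $\Oh(w)$.

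In the \emph{first phase}, process the chunks starting from the most significant one. Maintain a partition of the rows, which initially has one class. Use Lemma~\ref{l:perm} to permute the rows of the current chunk by a permutation whose cycles are the classes, and compare the result with the chunk. If they are equal, every column of the chunk is constant on every class, and we do nothing. Otherwise, call the chunk \emph{active}. Extract the first column in which they differ, and refine the partition by this column. Besides Lemma~\ref{l:perm}, a chunk takes $\Oh(M\ell)+M^{\Oh(1)}$ gates.

Every active chunk increases the number of classes, so fewer than $M$ chunks are active. Suppose that two words first differ in chunk $j$. They agree on all columns used before, so they are in the same class when chunk $j$ is processed. Hence chunk $j$ is active.

In the \emph{second phase}, move the active chunks to the front, keeping their order. This is Lemma~\ref{l:perm} for $M^2$ items of $M\ell$ bits. The first $M$ chunks now determine the order of any two words. Compare all pairs of rows on these chunks, using $\Oh(M^3\ell)=\Oh(Mw)$ gates. Compute a sorting permutation from the answers, and apply it to the original words by Lemma~\ref{l:perm}.

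The applications of Lemma~\ref{l:perm} move $\Oh(Mw)$ bits in total, which gives the bound. \qed
\end{proof}

Large sorters can be built from small ones in logarithmic depth \cite{Chvatal}. We need an explicit construction, which we obtain from expanders, in the spirit of \cite{AKS}, and from selection.

\begin{lemma}\label{l:large}
For every power of two $N$ with $w\le N\le2^w$, there is a boolean circuit of size $\Oh(Nw\log N/\gamma(w))$ that sorts $N$ words.
\end{lemma}
\begin{proof}
Let $P\in w^{\Theta(1)}$ be a power of two with a small enough exponent. We show how to \emph{partition} any power of two $N'\le N$ of words, with $N'\ge P$, into $P$ equal parts by rank, using $\Oh(N'w\log w/\gamma(w))$ gates. Partitioning recursively for $\Oh(\log N/\log w)$ levels, and finishing with Lemma~\ref{l:small}, then proves the lemma. In the analysis we break ties by the original positions, which changes no multiset of values.

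If $N'\le w^{c_0}$, use Lemma~\ref{l:small}. Otherwise, we take a power of the graph in Fact~\ref{f:exp}. It has degree $h\le P^{\Oh(1)}$, a power of two, and its normalized adjacency matrix $A$ has norm at most $1/(8P)$ on vectors of mean zero. Choose $q\in\{8P,16P\}$ so that $N'/d$ is a square, where $d=qh$. The choice of $P$ ensures $d\le w^{c_0}$. The graph has $N'/d$ vertices, and we place $d$ words at each of them.

In the \emph{first phase}, sort the words at each vertex and send the word of rank $j$ along edge number $j\bmod h$. Every vertex receives $d$ words. Sort these and cut them into $P$ equal segments. Part $i$ collects the $i$-th segments of all vertices.

To bound the error, call the $iN'/P$ smallest words \emph{small}. Let $f(a)$ and $f'(a)$ be the fractions of small words at vertex $a$ before and after sending. Every edge leaving $a$ carries $qf(a)\pm1$ small words, so $|f'-Af|\le1/q$ at every vertex. The mean of $f$ is $i/P$. By the Cauchy--Schwarz inequality, the mean of $|f'-i/P|$ is at most $1/(8P)+1/q\le1/(4P)$. Hence at most $N'/(4P)$ words are on the wrong side of the boundary before part $i$. Thus each part contains at most $N'/(4P)$ words that belong to earlier parts, and at most as many that belong to later parts.

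In the \emph{second phase}, use Fact~\ref{f:sel} to remove the $N'/(4P)$ smallest and the $N'/(4P)$ largest words from each part. The $N'/(2P)$ words left in a part all belong to it. The $N'/2$ removed words therefore include exactly $N'/(2P)$ words that belong to each part. Partition them recursively and add them to the parts.

By Lemma~\ref{l:small} and Fact~\ref{f:sel}, the two phases take $\Oh(N'w\log w/\gamma(w))$ gates apart from the recursion. The recursion halves $N'$, so it adds a constant factor. \qed
\end{proof}

\subsection{Sorting with any number of gates}\label{s:main}
\begin{theorem}\label{t:main}
Fix $0<\varepsilon<1/2$ and $\delta>0$. If $w$ is a power of two and $G\ge I\ge w^{1+\delta}$, then a deterministic PCRAM algorithm sorts $n$ words in time
\[
\Oh\Big(\frac{nw\log n}{I\,\Gamma}+I^{\Oh(1)}\Big),\qquad
\Gamma=\min\Big(\frac GI,\log^\varepsilon I\Big)+(\log\log\log w)^\varepsilon .
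\]
\end{theorem}
\begin{proof}
Use the assumptions of Section~\ref{s:batch} and the parameters \eqref{eq:par}. We have two ways to sort a batch in time $\Oh(tN\Lambda/\kappa+I^{\Oh(1)})$.

Lemma~\ref{l:serial} gives $\Lambda=\log I/\min(G/I,\log^\varepsilon I)$.

Alternatively, since $w\le N\le n\le2^w$, the processor can construct the circuit of Lemma~\ref{l:large} in time $I^{\Oh(1)}$ and evaluate it by Lemma~\ref{l:batch}. This needs only $\Oh(I)$ hardware gates, and gives $\Lambda=\log N/\gamma(w)+\log^\alpha\kappa\in\Oh(\log I/\gamma(w))$.

The better of the two has $\Lambda\in\Oh(\log I/\Gamma)$. Since $\log D\in\Theta(\log I)$ and $\kappa\in\Theta(I/w)$, Lemma~\ref{l:merge} gives the stated leading term. The additive term is $I^{\Oh(1)}\log n=I^{\Oh(1)}$, because $\log n\le w\le I$. \qed
\end{proof}

\section{Lower Bounds}\label{s:lower}
Call an algorithm \emph{atomic} if its output words are obtained from the input words by copying whole words, either by the processor or through circuit calls. Its decisions may depend on the input in any way. The Quicksort of \cite{HKT} is atomic. The simulation in \cite{HKT} uses a cache of $G$ words. For counting transfers of indivisible records, a constant number of blocks is enough.

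\begin{theorem}\label{t:lower}
Let $n\ge I\ge w$. For every $G$, a deterministic atomic PCRAM algorithm needs time $\Omega(\min(n,\frac{nw}I\log\frac{nw}I))$ to sort $n$ words.
\end{theorem}
\begin{proof}
Simulate the algorithm in external memory with blocks of $b=\lceil I/w\rceil$ words and an internal memory of $\Oh(b)$ words. Every instruction reads and writes $\Oh(1)$ blocks. A hardware circuit keeps no state between calls. We can therefore compute its output at once, park it in a scratch block, and copy it to its destination when the delay expires. Each step thus costs $\Oh(1)$ transfers.

On distinct words, the algorithm realizes all $n!$ permutations of indivisible records. By \cite{AV}, this requires $\Omega(\min(n,\frac nb\log\frac nb))$ transfers when the memory holds $\Oh(1)$ blocks. \qed
\end{proof}
For $n\ge I^2$ and $I\ge w\log n$, the bound is $\Omega(\frac{nw}I\log n)$. If also $n\ge I^C$ for a large constant $C$ and the assumptions of Theorem~\ref{t:main} hold, then our algorithm with $G=I$ is asymptotically faster than every deterministic atomic algorithm with any number of gates.

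\section{Open Problems}
We have no matching lower bound for algorithms that are not atomic. Two further questions concern Theorem~\ref{t:main}.

\begin{open}[Linear number of gates]
Can the saving for $G=I$ be raised to a power of $\log I$? The triple logarithm comes from the $K^{K!}$ pieces in Lemma~\ref{l:switch}.
\end{open}

\begin{open}[Short inputs]
Can the additive term $I^{\Oh(1)}$ be made polylogarithmic, as it is in Theorem~\ref{t:all}?
\end{open}

\end{document}
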